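# Stein's phenomenon for least squares on unbounded convex polyhedra

Claude

*Autonomous unpublished manuscript*

**Abstract**

A multivariate normal mean is to be estimated by a point of a convex polyhedron, under squared error loss. The covariance matrix is known, and the mean is not assumed to lie in the polyhedron. For covariance $\sigma^2I$, the least squares estimator is shown to be inadmissible in exactly two cases: the recession cone has dimension at least three, or it has dimension two and the polyhedron has dimension at least five. In the second case, no improvement has a non-positive unbiased estimator of the risk difference, and a dominating estimator is constructed by another method. For each polyhedron of dimension at least four and almost every covariance matrix, the least squares estimator is admissible if and only if the polyhedron is bounded.

*Keywords:* Admissibility; Blyth's method; Misspecified constraints; Projections; Recession cone; Unbiased risk estimation

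## 1. Introduction

Suppose that $y\sim \mathrm{Normal}(\theta,\Sigma)$ in $\mathbb R^n$, with $\Sigma$ known and positive definite, and that an estimate of $\theta$ must be chosen from a non-empty closed convex polyhedron $\Omega$. The least squares estimator $\tilde\theta$ is the Euclidean projection of $y$ onto $\Omega$. Call it *inadmissible* if some $\Omega$-valued estimator $\hat\theta$ satisfies

$$E_\theta\|\hat\theta-\theta\|^2\le E_\theta\|\tilde\theta-\theta\|^2\qquad\text{for all }\theta\in\mathbb R^n,$$

with strict inequality for some $\theta$. Thus an improvement must remain an improvement when the constraints are wrong. Amirdjanova and Woodroofe (2004, Theorem 1 and Remark 2) found such improvements when $\Sigma=\sigma^2I_n$ and $\Omega$ is a cone defined by three or more linearly independent inequalities. The question here is which polyhedra allow one.

Let $p$ be the dimension of $\Omega$ and $d$ the dimension of its recession cone. The main result is that, for $\Sigma=\sigma^2I_n$,

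$$\tilde\theta\text{ is inadmissible}\quad\Longleftrightarrow\quad d\ge3,\quad\text{or}\quad d=2\text{ and }p\ge5 .$$

For $\Omega=\mathbb R^n$ this is Stein's (1956) theorem. The case $d=2$ has no counterpart there. For example, keep $y_1$ and $y_2$, and truncate each of $y_3,\dots,y_n$ to $[-1,1]$. The result is admissible for $n\le4$ and inadmissible for $n\ge5$, although it is a formal Bayes rule and the usual differential inequality has no non-trivial solution with finite risk.

The answer changes for other covariance matrices. If $p\ge4$, then for almost every $\Sigma$ a single unbounded direction makes $\tilde\theta$ inadmissible.

The theorems are in Section 4. Section 2 develops criteria for domination and admissibility, and Section 3 contains the constructions to which they are applied. Shrinkage on cones was also studied by Sengupta and Sen (1991) and Ouassou and Strawderman (2002). The present formulation arises in stochastic optimization as well. There Davarnia and Cornuéjols (2017) proved inadmissibility for unconstrained quadratic programs, and Basu et al. (2021) proved admissibility for Euclidean balls and for bounded boxes of dimension at most four. Restricting the *parameter* to $\Omega$ gives a different problem, in which $\tilde\theta$ can be improved even on a half-line (Shao and Strawderman, 1996). The proofs below draw on the connection between admissibility and recurrence found by Brown (1971).

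## 2. Preliminaries

All estimators take values in $\Omega$. The letter $C$ denotes constants that may depend on $\Omega$, $\Sigma$ and fixed auxiliary choices. Projection onto a closed convex set $A$ is written $\Pi_A$.

It suffices to study admissibility when $p=n$ and $0$ is interior to $\Omega$. To see this, translate $0$ into the relative interior, and let $y^{(1)}$ be the projection of $y$ onto the span of $\Omega$. Let $y^{(2)}$ be the residual from the linear regression of the remaining coordinates on $y^{(1)}$. Then $y^{(1)}$ and $y^{(2)}$ are independent, and their means vary freely. The estimator $\tilde\theta$ depends only on $y^{(1)}$, and differences in loss depend on $\theta$ only through $E_\theta y^{(1)}$. So an improvement based on $y^{(1)}$ is an improvement in the full problem. Conversely, given an improvement in the full problem, fix $E_\theta y^{(2)}$ at a point of strict improvement and average over $y^{(2)}$. By Jensen's inequality, the average is an improvement based on $y^{(1)}$. This reduction is in force below.

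Let $r=r(y)=y-\tilde\theta(y)$. Both $\tilde\theta$ and $r$ have Lipschitz constant one. If $\tilde\theta(y)+v\in\Omega$, then $\langle r,v\rangle\le0$, so that

$$c(y,v):=\|v\|^2-2\langle r,v\rangle\ge\|v\|^2 .$$

For an estimator $\hat\theta=\tilde\theta+v(y)$ with finite risk,

$$\Delta(\theta):=E_\theta\|\hat\theta-\theta\|^2-E_\theta\|\tilde\theta-\theta\|^2=E_\theta\big[c(y,v)+2\langle y-\theta,v\rangle\big].\tag{1}$$

By Stein's (1981) Identity, the unbiased estimator of $\Delta$ is $c(y,v)+2\operatorname{div}(\Sigma v)$. Divergences are understood in the sense of distributions, so $v$ need not be continuous.

**Lemma 1.** *Let $X$ be a bounded measurable vector field with $\operatorname{div}X=-g$ and $\|X\|^2\le Cg$, where $g\ge0$ is bounded and not almost everywhere zero. Suppose that $\langle r,\Sigma^{-1}X\rangle=0$, and that $\hat\theta=\tilde\theta+\varepsilon\Sigma^{-1}X$ is $\Omega$-valued for all small $\varepsilon>0$. Then, for small $\varepsilon>0$, $\Delta(\theta)<0$ for all $\theta\in\mathbb R^n$.*

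**Proof.** By (1) and Stein's Identity, $\Delta(\theta)\le(C\varepsilon^2-2\varepsilon)E_\theta\, g(y)$. □

For the opposite direction, define

$$\Gamma(y,a)=\sup\{2\langle a,v\rangle-c(y,v):\ \tilde\theta(y)+v\in\Omega\}.$$

This is convex in $a$, and $0\le\Gamma(y,a)\le\|a\|^2$. Completing the square gives $\Gamma(y,a)=\|r(y)+a\|^2-\|r(y+a)\|^2$. In particular, $\Gamma(y,a)=0$ if $\tilde\theta(y+a)=\tilde\theta(y)$.

The next lemma is a form of Blyth's (1951) method; compare Brown and Hwang (1982). It asks only for a bounded quantity in (2), rather than one that tends to zero. This matters in the borderline case $d=2$, $p=4$.

**Lemma 2.** *Let $\pi_j$ be integrable Lipschitz functions with $0\le\pi_j\le1$ and $\pi_j\to1$ pointwise. Put $a_j(\theta)=\Sigma\nabla\pi_j(\theta)/\pi_j(\theta)$, with $a_j=0$ where $\pi_j=0$, and write $\mathbb E_j(\cdot)=\int E_\theta(\cdot)\pi_j(\theta)\,d\theta$. Suppose that $\mathbb E_j\|a_j\|^2<\infty$ for each $j$ and that, for some $B<\infty$,*

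$$\limsup_{j\to\infty}\mathbb E_j\,\Gamma(y,\lambda a_j(\theta))\le B\lambda^2\qquad\text{for }0<\lambda\le2.\tag{2}$$

*Then $\tilde\theta$ is admissible.*

**Proof.** Suppose that $\Delta\le0$ everywhere, and write $c=c(y,v(y))$. By (1) and the Schwarz inequality, $E_\theta c\le4\operatorname{tr}\Sigma$. So (1) may be integrated against $\pi_j$, and an integration by parts in $\theta$ gives

$$\mathbb E_jc\le2\,\mathbb E_j\langle a_j,v\rangle.\tag{3}$$

By the definition of $\Gamma$,

$$2\langle a_j,v\rangle\le\lambda^{-1}\big[c+\Gamma(y,\lambda a_j)\big].\tag{4}$$

Taking $\lambda=2$ shows that $\limsup\mathbb E_jc\le4B$. The marginal densities $m_j$ of $y$ satisfy $m_j\le1$ and $m_j\to1$. Hence $\int c\,dy\le4B$, by Fatou's Lemma.

Now split the right side of (3) at $\|y\|=N$. The inner part is $2\int_{\|y\|\le N}\langle\Sigma\nabla m_j,v\rangle\,dy$. It tends to zero, because $\nabla m_j\to0$ boundedly and $v$ is locally integrable. Applying (4) to the outer part gives

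$$\int c\,dy\le\lambda^{-1}\int_{\|y\|>N}c\,dy+B\lambda .$$

Let $N\to\infty$ and then $\lambda\to0$. It follows that $v=0$ almost everywhere. □

Two descriptions of the projection are needed. First, for a face $F$ of $\Omega$, let $N_F$ be its normal cone, and let $M_F$ be the orthogonal complement of $F-F$. The finitely many polyhedra $B_F=F+N_F$ cover $\mathbb R^n$. On $B_F$,

$$r(y)=\Pi_{M_F}(y-b)\qquad\text{for any }b\in F.\tag{5}$$

Second, write $\Omega=Q+K$, where $Q$ is a polytope and $K$ is the recession cone. Let $S=\operatorname{span}K$ and $k=n-d$, and write $y=(x,z)$ and $\theta=(\xi,\zeta)$ in $S\times S^\perp$. The *cross-section* $P=\Pi_{S^\perp}\Omega=\Pi_{S^\perp}Q$ is a polytope with $0$ in its interior. Since $K$ has non-empty interior in $S$, there is an $x_0\in S$ with $x_0-\Pi_SQ\subseteq K$. Then $(x_0+K)\times P\subseteq\Omega\subseteq S\times P$. Consequently,

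$$\tilde\theta(x,z)=(x,\Pi_Pz)\ \text{ if }x\in x_0+K,\qquad \|r(x,z)\|\ge\|z\|-C\ \text{ for all }(x,z).\tag{6}$$

**Example** (*Monotone regression*). Let $n\ge3$. The cone of vectors with $\omega_1\le\dots\le\omega_n$ has $d=n$. Adding the constraint $\omega_n-\omega_1\le1$ gives a polyhedron $\Omega_1$ with $d=1$. Adding instead $\omega_2\ge0$ and $\omega_{n-1}\le1$ leaves only the two end values unbounded, and gives a polyhedron $\Omega_2$ with $d=2$. In each case $p=n$.

## 3. Priors and corrections

The priors for Lemma 2 must decay away from $\Omega$ without disturbing the projection. They are built from the following function.

**Lemma 3.** *Let $\mathcal M$ be a finite family of linear subspaces of $\mathbb R^n$. There are $\eta>0$ and a function $U$ with Lipschitz constant one such that $U(0)=0$, $U(u)\ge(\|u\|-1)_+$, and*

$$U(u)=U(\Pi_{M\cap M'}u)$$

*whenever $M,M'\in\mathcal M$ are both within distance $\eta$ of $u$.*

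**Proof.** Enlarge $\mathcal M$ so that it contains $\{0\}$ and $\mathbb R^n$ and is closed under intersection. Write $D_M(u)=\|u-\Pi_Mu\|^2$. There is an $A\ge1$ such that $D_{M\cap M'}\le A(D_M+D_{M'})$ for all $M,M'\in\mathcal M$, because these two quadratic forms have the same kernel. Put $\varepsilon_M=(3A)^{-\dim M}$ and

$$U(u)=\max_{M\in\mathcal M}\big(\|\Pi_Mu\|^2+\varepsilon_M\big)^{1/2}-1 .$$

Only the last property requires proof.

A subspace $M_1$ that attains the maximum minimizes $D_{M_1}(u)-\varepsilon_{M_1}$. Comparison with $\mathbb R^n$ shows that $D_{M_1}(u)<\varepsilon_{M_1}$. Suppose that $D_M(u)\le(3A)^{-n}$ and $M_1\not\subseteq M$. Then $M_2=M\cap M_1$ has smaller dimension than $M_1$, and

$$D_{M_2}(u)-\varepsilon_{M_2}<2A\varepsilon_{M_1}-3A\varepsilon_{M_1}\le D_{M_1}(u)-\varepsilon_{M_1},$$

a contradiction. So if $D_M(u)\le(3A)^{-n}$, the maximum may be restricted to subspaces of $M$, both at $u$ and at $\Pi_Mu$. Hence $U(u)=U(\Pi_Mu)$. Apply this to $M\cap M'$, with $\eta^2=(3A)^{-n}/(2A)$. □

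For $L\ge1$, define $h_L$ in either of two situations.

(i) If $\Sigma=I_n$, take $\mathcal M=\{M_F\}$ and $h_L(\theta)=U(r(\theta)/L)$.

(ii) If $\Omega$ is bounded and $\Sigma$ is arbitrary, take $\mathcal M=\{\Sigma^{-1/2}M_F\}$ and $h_L(\theta)=U(\Sigma^{-1/2}\theta/L)$.

In both, $h_L\ge0$, $\|\nabla h_L\|\le C/L$, and $h_L\to0$ pointwise as $L\to\infty$.

**Lemma 4.** *There is a $c_0>0$ such that, for all large $L$ and almost every $\theta$,*

$$\Gamma\big(y,-\lambda\Sigma\nabla h_L(\theta)\big)=0\qquad\text{if }\|y-\theta\|\le c_0L\text{ and }0\le\lambda\le4 .$$

**Proof.** Let $a=-\lambda\Sigma\nabla h_L(\theta)$, so that $\|a\|\le1$ for large $L$. By (5), $\tilde\theta$ is constant on the segment $[y,y+a]$ if $a\in M_F$ for every $F$ such that $B_F$ meets the segment. Fix such an $F$. Then $r(y)$ is within distance one of $M_F$.

In case (i), $r(\theta)/L$ is at distance less than $\eta$ from $M_F$, if $c_0$ is small and $L$ is large. Almost every $\theta$ is a point of differentiability of $h_L$ and is interior to some $B_{F'}$. By (5) and Lemma 3, with $b\in F'$,

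$$h_L(\theta')=U\big(\Pi_{M_F\cap M_{F'}}(\theta'-b)/L\big)$$

for $\theta'$ near $\theta$. So $\nabla h_L(\theta)\in M_F$.

In case (ii), $y-r(y)$ is bounded. So $\Sigma^{-1/2}\theta/L$ is at distance less than $\eta$ from $M=\Sigma^{-1/2}M_F$, again for small $c_0$ and large $L$. Then $h_L(\theta')=U(\Pi_M\Sigma^{-1/2}\theta'/L)$ near $\theta$, and $\Sigma\nabla h_L(\theta)\in M_F$. □

The next construction is the basis of the improvement for $d=2$. After Gaussian smoothing, a correction supported in a small cube inside $P$ can imitate the spreading of a much wider distribution.

Suppose that $k\ge3$. Let $\varphi_s$ be the $\mathrm{Normal}(0,sI_k)$ density, and let $\varphi=\varphi_1$. Fix a smooth probability density $\kappa$, supported in a closed cube interior to $P$, such that

$$\sup|\partial^\alpha\kappa|\le C^{|\alpha|+1}(|\alpha|!)^2\tag{7}$$

for all multi-indices $\alpha$. A product of rescaled copies of $\exp\{-1/(1-u^2)\}1_{\{|u|<1\}}$ has this property, by Cauchy's estimates. For $t\ge1$, put

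$$s=s(t)=t^{3/4},\qquad G_t=\kappa*\varphi_{1+s}.$$

**Lemma 5.** *For all large $t$ there is a smooth vector field $V_t$ on $S^\perp$, measurable in $t$ and vanishing off the support of $\kappa$, such that $\sup\|V_t\|\le e^{t/2}$ and*

$$(\operatorname{div}V_t)*\varphi\le\partial_tG_t+t^{-2}G_t\qquad\text{everywhere}.\tag{8}$$

**Proof.** Let $q_j$ be the probability density proportional to $\|\zeta\|^{2j}\varphi(\zeta)$. Expanding $\varphi_{1+s}/\varphi$ in a power series gives the familiar negative binomial mixture

$$\varphi_{1+s}=\sum_{j\ge0}w_jq_j,\qquad w_j=\binom{j+k/2-1}{j}\frac{s^j}{(1+s)^{j+k/2}} .$$

The derivatives of the weights with respect to $t$ are

$$\dot w_j=s'(t)\,w_j\,\frac{j-ks/2}{s(1+s)},$$

and they sum to zero. Let $J=\lfloor t^{7/8}\rfloor$. For large $t$, $\dot w_j\ge0$ for all $j>J$, and

$$\beta:=\sum_{j>J}\dot w_j\le C\sum_{j>J}j^{k/2}e^{-j/(1+s)} .$$

Since $J/(1+s)\sim t^{1/8}$, $\beta$ tends to zero faster than any power of $t$. Define

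$$H=\sum_{j\le J}\dot w_j(q_j-\varphi)=\sum_{j\le J}\dot w_jq_j+\beta\varphi .$$

The omitted terms $\dot w_jq_j$ are non-negative, and $\varphi\le(1+s)^{k/2}\varphi_{1+s}$. So, for large $t$,

$$H\le\partial_t\varphi_{1+s}+t^{-2}\varphi_{1+s}.\tag{9}$$

Now $H/\varphi$ is a polynomial of degree at most $2J$, and $\int H=0$. Expanding it in Hermite polynomials gives

$$H=\sum_{1\le|\alpha|\le2J}c_\alpha\,\partial^\alpha\varphi,\qquad\sum_\alpha\alpha!\,c_\alpha^2=\int H^2/\varphi .$$

Here $|\dot w_j|\le J$ for $j\le J$, and

$$\int q_j^2/\varphi=\prod_{i=0}^{j-1}\frac{k/2+j+i}{k/2+i}\le\binom{2j}{j}\le4^j .$$

Therefore $|c_\alpha|\le C^J$. For each $\alpha$, choose a coordinate unit vector $\iota(\alpha)\le\alpha$, and let

$$V_t=\sum_{1\le|\alpha|\le2J}c_\alpha\,\big(\partial^{\alpha-\iota(\alpha)}\kappa\big)\,\iota(\alpha).$$

Then $(\operatorname{div}V_t)*\varphi=\kappa*H$, so (8) follows from (9). By (7), $\sup\|V_t\|\le\exp(CJ\log J)$, which is at most $e^{t/2}$ for large $t$. □

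The last lemma is used for general covariance matrices. It concerns the path traced by a parametric linear program (Gass and Saaty, 1955). Normal cones of faces of $P$ are taken in $S^\perp$.

**Lemma 6.** *Let $k\ge2$, and let $w\in S^\perp$ be orthogonal to no edge of $P$. There are edges $E_1,\dots,E_k$ with linearly independent directions, and a line $z_0+\mathbb Rw$ that misses the origin and meets the relative interior of each $N_{E_i}$.*

**Proof.** Say that a vertex of a polytope is *visited from $z_0$* if, for some $\tau$, it is the unique maximizer of $\langle z_0+\tau w,\cdot\rangle$ on that polytope. For each face $G$ of $P$, there is a $z_0$ from which the visited vertices of $G$ affinely span $G$. This is proved by induction on $\dim G$, and is trivial for a point.

If $\dim G\ge1$, then $\langle w,\cdot\rangle$ has a unique maximizer $b$ on $G$. Choose a facet $G'$ of $G$ that does not contain $b$, and a vector $\nu$ whose set of maximizers on $G$ is $G'$. Let $z_1$ serve for $G'$, and let $z_0=z_1+A\nu$ with $A$ large. Every vertex of $G'$ visited from $z_1$ is then visited from $z_0$ in $G$. So is $b$, on taking $\tau$ large. This completes the induction.

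Apply this with $G=P$. The property survives small changes in $z_0$. So $z_0$ may be taken outside the null sets $N_G+\mathbb Rw$ with $\dim G\ge2$, one of which is $\mathbb Rw$. As $\tau$ increases, the maximizing face then moves along a path of vertices and edges that affinely spans $P$. The edge directions of this path span $S^\perp$. When the maximizing face is an edge $E$, the point $z_0+\tau w$ lies in the relative interior of $N_E$. □

## 4. Admissibility and shrinkage

*Sets of large volume.* The case $d\ge3$ follows from a statement about general convex sets. Its proof adapts the use of flows of finite energy to establish transience; see Lyons (1983).

**Proposition 1.** *Let $\Sigma$ be any positive definite matrix, and let $\Omega$ be any closed convex set of dimension $p$. Let $V(\rho)$ be the $p$-dimensional volume of the part of $\Omega$ within distance $\rho$ of a fixed point of $\Omega$. If $\int_1^\infty\rho\,d\rho/V(\rho)<\infty$, then some $\Omega$-valued estimator has $\Delta(\theta)<0$ for all $\theta\in\mathbb R^n$. This holds, in particular, if $d\ge3$.*

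**Proof.** The reduction in Section 2 applies, and the fixed point may be taken to be $0$. For $j\ge0$, let $\mu_j$ be the uniform density on $\{y\in\frac12\Omega:\|y\|\le2^j\}$, and let $A_j$ be the volume of this set. Then $\sum4^j/A_j<\infty$, and $A_j\le A_{j+1}\le2^nA_j$ by convexity.

Let $Y\sim\mu_j$ and $Y'\sim\mu_{j+1}$ be independent. For $0\le\tau\le1$, the density of $Y_\tau=(1-\tau)Y+\tau Y'$ is at most $2^n/A_j$. So the vector measure

$$D\mapsto\int_0^1E\big[(Y-Y')1_D(Y_\tau)\big]\,d\tau$$

has a density $f_j$ with $\|f_j\|\le C2^j\mu_{j+1}$. Integrating the gradient of a test function along the segment from $Y$ to $Y'$ shows that $\operatorname{div}f_j=\mu_{j+1}-\mu_j$.

Put $\beta_i=2^i\sum_{j\ge i}2^j/A_j$, so that $\sum\beta_i<\infty$. Let $X=\sum_j(\beta_0+\dots+\beta_j)f_j$. This series converges uniformly, and summation by parts gives $\operatorname{div}X=-\sum\beta_i\mu_i$. Moreover,

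$$\|X\|^2\le C\Big(\sum_j2^j\mu_j\Big)^2\le2C\sum_i2^i\mu_i\sum_{j\ge i}\frac{2^j}{A_j}=2C\sum_i\beta_i\mu_i .$$

The field $X$ vanishes off $\frac12\Omega$. On that set $r=0$, and the distance to the complement of $\Omega$ is bounded below. So Lemma 1 applies.

Finally, $\Omega$ contains the sum of its recession cone and a ball. Hence $V(\rho)\ge\rho^d/C$ for $\rho\ge1$. □

*Covariance $\sigma^2I_n$.* Here $\tilde\theta$ is the maximum likelihood estimator under the constraints.

**Theorem 1.** *Let $\Sigma=\sigma^2I_n$ with $\sigma^2$ known. Let $\Omega$ be a convex polyhedron of dimension $p$ whose recession cone has dimension $d$. Consider $\Omega$-valued estimators of $\theta\in\mathbb R^n$.*

(a) *If $d\le1$, or if $d=2$ and $p\le4$, then $\tilde\theta$ is admissible.*

(b) *If $d\ge3$, or if $d=2$ and $p\ge5$, then there is an estimator with $E_\theta\|\hat\theta-\theta\|^2<E_\theta\|\tilde\theta-\theta\|^2$ for every $\theta\in\mathbb R^n$.*

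(c) *Let $d\le2$. If $\tilde\theta+v$ has finite risk for every $\theta$, and $c(y,v)+2\sigma^2\operatorname{div}v\le0$ as a distribution, then $v=0$ almost everywhere.*

**Proof.** Rescale so that $\sigma=1$.

(a) Let $g$ be a compactly supported Lipschitz function on $S$ with $0\le g\le1$, and let

$$\pi_L(\theta)=g(\xi)^2e^{-h_L(\theta)},$$

with $h_L$ as in case (i). Then $a_L=2\nabla g/g-\nabla h_L$ where $g>0$. By the convexity of $\Gamma$ and Lemma 4, for $0<\lambda\le2$ and large $L$,

$$\begin{aligned}\Gamma(y,\lambda a_L)&\le\tfrac12\Gamma(y,4\lambda\nabla g/g)+\tfrac12\Gamma(y,-2\lambda\nabla h_L)\\&\le8\lambda^2\|\nabla g\|^2/g^2+C\lambda^21_{\{\|y-\theta\|>c_0L\}} .\end{aligned}$$

By (6) and Lemma 3, $\int e^{-h_L(\xi,\zeta)}d\zeta\le CL^k$ for every $\xi$. Hence there is a $c_1>0$, not depending on $g$, such that

$$\mathbb E_L\Gamma(y,\lambda a_L)\le C\lambda^2L^k\Big[\int_S\|\nabla g\|^2+e^{-c_1L^2}\int_Sg^2\Big].\tag{10}$$

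If $d=0$, take $g=1$. If $d=1$, take $g(\xi)=(1-e^{-L}|\xi|)_+$. In both cases the right side of (10) tends to zero. If $d=2$, take

$$g(\xi)=\Big(1-\frac{\log^+\|\xi\|}{T}\Big)_+,\qquad T=\frac{c_1L^2}{3}.$$

Then $\int\|\nabla g\|^2\le C/T$ and $\int g^2\le Ce^{2T}$. So the right side of (10) is at most $C\lambda^2L^{k-2}$, and $k=p-2\le2$. In every case $\pi_L\to1$ pointwise, and Lemma 2 applies.

(b) Proposition 1 covers $d\ge3$. Suppose that $d=2$ and $k\ge3$. Let $W\subseteq S$ be a closed sector of positive angle which, apart from its vertex, is interior to $K$. Write $t=\log\|x\|$. For a large $t_0$, let

$$W_0=\{x\in W:t>t_0\},\qquad F(t)=1-(t_0/t)^{1/8}.$$

With $s=t^{3/4}$ and $V_t$ as in Lemma 5, define $\hat\theta=\tilde\theta+v$, where

$$v(x,z)=\frac{F(t)}{\|x\|^2}\Big(-(\kappa*\varphi_s)(z)\,x,\ \ V_t(z)\Big)\quad\text{for }x\in W_0,\tag{11}$$

and $v=0$ otherwise.

For large $t_0$, the first component of (11) shrinks $x$ by a factor between $\frac12$ and $1$, and so leaves it in $x_0+K$. The second component has norm at most $e^{-3t/2}$ and vanishes unless $z$ lies in a fixed compact subset of the interior of $P$. So $\hat\theta\in\Omega$, and $\langle r,v\rangle=0$ by (6).

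Let $\psi$ be the $\mathrm{Normal}(\xi,I_2)$ density. To evaluate (1), integrate first over $z$. This turns $\kappa*\varphi_s$ into $G_t(\zeta)$ and, by Stein's Identity, turns $\langle z-\zeta,V_t(z)\rangle$ into $(\operatorname{div}V_t*\varphi)(\zeta)$. Then integrate the first term by parts along the rays of $W$, using $F(t_0)=0$. The result is

$$\begin{aligned}E_\theta\langle y-\theta,v\rangle&=\int_{W_0}\Big[-\partial_t\{F(t)G_t(\zeta)\}+F(t)(\operatorname{div}V_t*\varphi)(\zeta)\Big]\frac{\psi(x)}{\|x\|^2}\,dx\\&\le\int_{W_0}\big[-F'(t)+t^{-2}\big]G_t(\zeta)\frac{\psi(x)}{\|x\|^2}\,dx,\end{aligned}$$

where the inequality is (8).

It remains to bound $E_\theta\|v\|^2$. Since $k\ge3$, $\kappa*\varphi_s\le s^{-k/2}\le t^{-9/8}$. So, for fixed $t$,

$$E_\theta\big[(\kappa*\varphi_s)(z)^2\big]\le t^{-9/8}G_t(\zeta).$$

If $z$ and $z'$ are in the support of $\kappa$, then, uniformly in $\zeta$,

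$$\varphi(z-\zeta)\le C\varphi_2(z'-\zeta)\le C(1+s)^{k/2}\varphi_{1+s}(z'-\zeta).$$

Averaging over $z'$ with density $\kappa$ shows that, for fixed large $t$,

$$e^{-2t}E_\theta\|V_t(z)\|^2\le Ce^{-t}(1+s)^{k/2}G_t(\zeta)\le t^{-2}G_t(\zeta).$$

Substituting these bounds in (1) gives

$$\Delta(\theta)\le\int_{W_0}\Big[\Big(1-\frac{t_0^{1/8}}4\Big)t^{-9/8}+3t^{-2}\Big]G_t(\zeta)\frac{\psi(x)}{\|x\|^2}\,dx .$$

For a sufficiently large $t_0$, not depending on $\theta$, the integrand is negative.

(c) The reduction to $p=n$ is not needed here. The proof uses only the bound $\|r\|\ge\|z\|-C$, which holds for every polyhedron.

Let $g$ be as in (a), and let $m(y)=g(x)^2e^{-\|r\|^2/2}$. Then $m+\|\nabla m\|$ is bounded by a finite linear combination of $\mathrm{Normal}(\theta,I_n)$ densities. Since the risk is finite, truncation and mollification show that $m$ may be used as a test function. Thus $\int c(y,v)\,m\le2\int\langle v,\nabla m\rangle$. The gradient of $\|r\|^2/2$ is $r$, so the terms in $\langle r,v\rangle$ cancel, leaving

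$$\int\|v\|^2m\le4\int\langle v,\nabla g\rangle\,g\,e^{-\|r\|^2/2}.$$

By the Schwarz inequality,

$$\int\|v\|^2m\le16\int\|\nabla g\|^2e^{-\|r\|^2/2}\,dy\le C\int_S\|\nabla g\|^2 .$$

As $L\to\infty$, the right side tends to zero and $g\to1$. So $v=0$ almost everywhere. □

**Remarks.** (1) The number five has an informal explanation. A prior that extends to distance $\rho$ in the two unbounded directions is spread in (a) over a width of order $(\log\rho)^{1/2}$ in each of the other $k$ directions. Part (b) shows, in effect, that such spreading cannot be avoided. The integral $\int^\infty d\rho/[\rho(\log\rho)^{k/2}]$ converges exactly when $k\ge3$.

(2) The estimator $\tilde\theta$ is formal Bayes for Lebesgue measure on $\mathbb R^n$. When $d=2$ and $p\ge5$, it is inadmissible although the differential inequality in (c) has only the trivial solution and the integral in Proposition 1 diverges. The estimator (11) is designed to establish this fact; no claim is made that its gain is numerically appreciable.

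*General covariance.* The loss remains Euclidean, and $\tilde\theta$ remains the Euclidean projection. The relevant condition is

$$\Sigma e\not\perp S\quad\text{for every edge direction }e\text{ of the cross-section }P.\tag{12}$$

In words, each $\langle e,y\rangle$ is correlated with $\Pi_Sy$. Condition (12) is unaffected by the reduction to $p=n$. If $\Omega$ is unbounded, it fails only on finitely many proper linear subspaces of the symmetric matrices.

**Theorem 2.** *Let $\Sigma$ be known and positive definite, and let $\Omega$ be a convex polyhedron of dimension $p$. Consider $\Omega$-valued estimators of $\theta\in\mathbb R^n$.*

(a) *If $\Omega$ is bounded, then $\tilde\theta$ is admissible.*

(b) *If $\Omega$ is unbounded, $p\ge4$, and (12) holds, then some estimator has strictly smaller risk than $\tilde\theta$ at every $\theta\in\mathbb R^n$.*

*Consequently, for each $\Omega$ with $p\ge4$ and Lebesgue almost every $\Sigma$, $\tilde\theta$ is admissible if and only if $\Omega$ is bounded.*

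**Proof.** (a) Use $\pi_L=e^{-h_L}$, with $h_L$ as in case (ii). By Lemma 4, $\mathbb E_L\Gamma(y,\lambda a_L)\le C\lambda^2L^ne^{-c_1L^2}$ for some $c_1>0$. So Lemma 2 applies.

(b) By Proposition 1, it may be assumed that $d\le2$, so that $k\ge2$. The field for Lemma 1 is obtained by lifting a James–Stein field from the $(n-1)$-dimensional space of lines parallel to a suitable vector $\ell$.

The map $\Pi_S:\Sigma S\to S$ is a bijection, since $\Sigma$ is positive definite. By (12), no edge of $P$ is orthogonal to $\Sigma S$. So there is an $\ell=(\ell_1,w)\in\Sigma S$ with $\ell_1$ interior to $K$ in $S$ and $w$ orthogonal to no edge of $P$.

Take $z_0$ and $E_1,\dots,E_k$ from Lemma 6, and let $e_i$ be a unit vector parallel to $E_i$. For large $A$, the line $(A\ell_1,z_0)+\mathbb R\ell$ contains points $y^1,\dots,y^k$ such that

$$\Pi_Sy^i\text{ is interior to }K,\qquad\Pi_{S^\perp}y^i\text{ is in the relative interior of }N_{E_i}.\tag{13}$$

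Let $b_i=\Sigma e_i$ for $i\le k$. If $d=2$, choose $b_{n-1}$ so that $b_{n-1}$ and $\ell$ span $\Sigma S$. Then $b_1,\dots,b_{n-1},\ell$ is a basis of $\mathbb R^n$. Use the coordinates $(u,\tau)\in\mathbb R^{n-1}\times\mathbb R$ given by $y=\sum u_ib_i+\tau\ell$. The line above is $\{u=u^0\}$, where $u^0\ne0$.

For $i\le k$, let $\tau_i(u)$ be the value of $\tau$ at which $z$ lies on the hyperplane that perpendicularly bisects $E_i$. This is an affine function of $u$, since $\langle e_i,w\rangle\neq0$. If $d=2$, put $\tau_{n-1}=\tau_1$. For $\delta>0$, let

$$D(u)=\big[\min_i\tau_i(u)-\delta,\ \max_i\tau_i(u)+\delta\big].$$

If $u$ is large and close in direction to $u^0$, then the point $(u,\tau_i(u))$ is close in direction to $y^i$. The relative interior of $N_{E_i}$ is an open cone in $S^\perp\cap e_i^\perp$. So, by (13), there are $\delta>0$, $\rho_0\ge1$ and an open cone $\Xi\ni u^0$ such that the following hold for $u\in\Xi$ with $\|u\|\ge\rho_0$.

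(A) If $i\le k$ and $|\tau-\tau_i(u)|\le\delta$, then $\Pi_Pz$ lies in the middle third of $E_i$.

(B) If $\tau\in D(u)$, then the unit ball of $S$ about $x$ lies in $x_0+K$.

Here (B) holds at the ends of $D(u)$ by (13), and between them by convexity. The length of $D(u)$ satisfies $2\delta\le|D(u)|\le C\|u\|$.

Let $\chi\ge0$ be a smooth, non-zero function on the unit sphere, supported in $\Xi$. With $\rho=\|u\|$, define

$$f(u)=-\chi(u/\rho)^2\,(1-\rho_0/\rho)_+^2\,\rho^{1-n}u .$$

Then $\operatorname{div}f=-g$, where $g(u)=2\rho_0\,\chi(u/\rho)^2(1-\rho_0/\rho)_+\,\rho^{-n}$. Also,

$$\|f\|+\rho\|\nabla f\|\le C\chi(u/\rho)(1-\rho_0/\rho)_+\,\rho^{2-n}.$$

Since $4-2n\le-n$ for $n\ge4$, it follows that

$$\|f\|^2+\rho\|\nabla f\|^2\le Cg.\tag{14}$$

Let $\gamma$ be a smooth probability density supported in $[-\delta,\delta]$. Put $\gamma_i(u,\tau)=\gamma(\tau-\tau_i(u))$ and

$$\nu(u,\tau)=\frac1n\Big[\sum_{i=1}^{n-1}\gamma_i(u,\tau)+\frac{1_{D(u)}(\tau)}{|D(u)|}\Big],$$

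which is a probability density in $\tau$. Define

$$H(u,\tau)=\int_{-\infty}^\tau\Big[\sum_{i=1}^{n-1}(\partial_if_i)\gamma_i+g\nu\Big]d\tau',\qquad X=\sum_{i=1}^{n-1}f_i\gamma_i\,\big(b_i+(\partial_i\tau_i)\ell\big)-H\ell .$$

The function $H$ vanishes for $\tau\notin D(u)$, because $\operatorname{div}f+g=0$, and $|H|\le C\|\nabla f\|$. The $i$th term in the sum defining $X$ has divergence $(\partial_if_i)\gamma_i$, since the derivatives of $\gamma_i$ cancel. Hence $\operatorname{div}X=-g\nu$. By (14),

$$\|X\|^2\le C\|f\|^2\sum_i\gamma_i+C\|\nabla f\|^21_{D(u)}\le Cg\nu .$$

Finally, $\Sigma^{-1}X$ is the sum of $\sum_{i\le k}f_i\gamma_ie_i$ and a bounded $S$-valued field that vanishes unless (B) applies. By (6), (A) and (B), $\Sigma^{-1}X$ is orthogonal to $r$, and $\tilde\theta+\varepsilon\Sigma^{-1}X\in\Omega$ for all small $\varepsilon$. Lemma 1 completes the proof. □

**Remarks.** (3) The bound $p\ge4$ in Theorem 2(b) is sharp. Let $\Omega=\mathbb R\times P$, with $P$ a polygon, and suppose that (12) holds. Let $(1,w)$ span $\Sigma S$, and take

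$$\pi_L(\xi,\zeta)=\exp\big(-|\xi|/L^2-\|\zeta-\xi w\|/L\big).$$

Then $\|a_L\|\le C/L$. The first coordinate of $a_L$ is a constant multiple of the derivative of $\log\pi_L$ along $(1,w)$, and so is $O(L^{-2})$. A displacement of $z$ of length at most one leaves $\Pi_Pz$ unchanged unless $|\langle e,z\rangle|\le C$ for some edge direction $e$. Let $Z$ be the union of these strips. For large $L$,

$$\Gamma(y,\lambda a_L)\le C\lambda^2\big(L^{-4}+L^{-2}1_Z(z)\big).$$

The total prior mass is $O(L^4)$. Since $\langle e,w\rangle\ne0$, integrating first along $(1,w)$ gives $\mathbb E_L1_Z(z)=O(L^2)$. So $\tilde\theta$ is admissible, by Lemma 2.

(4) For $\Sigma\neq\sigma^2I_n$ and $d\in\{1,2\}$, no complete classification is given here when (12) fails or $p\le3$.

**Example** (*Monotone regression*). Suppose first that the errors are independent with a common known variance. By Theorem 1, least squares on $\Omega_1$ is admissible for every $n$, and least squares on $\Omega_2$ is admissible exactly when $n\le4$.

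Now let the errors be independent with known variances $\sigma_1^2,\dots,\sigma_n^2$. For $\Omega_1$, the subspace $S$ consists of the constant vectors. The edge directions of $P$ are the centered indicators of the non-empty intervals in $\{2,\dots,n\}$. So (12) says that the average variance over each such interval differs from the overall average variance. When this holds and $n\ge4$, least squares on $\Omega_1$ is inadmissible, however close the variances are to being equal.
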